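# ACCURACY OF TESTS BASED ON LEAST ABSOLUTE DEVIATIONS WITH ESTIMATED NUISANCE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the level of Wald tests for regression quantiles when the Hessian matrix is estimated with a compactly supported kernel. The linear model may be false. The regressors are random and bounded, and near the fitted hyperplane the conditional density is bounded away from zero and has two bounded derivatives. We compute the second order effect of the estimate for every such design. For a rational quantile level and designs made of rational-valued and absolutely continuous regressors, a bandwidth of order $n^{-1/3}$ gives level error $O(n^{-2/3})$. An explicit correction of the critical value, with a bandwidth of order $n^{-1/2}$, gives $O(n^{-1})$. For general designs both errors are $o(n^{-1/2})$, and this cannot be improved. In a two-point heteroscedastic design, the rate $n^{-2/3}$ holds if the irrationality exponent of the ratio of the points is below 4, and fails if it is above 4.

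*Key words and phrases*: least absolute deviations, regression quantiles, kernel estimation, Edgeworth expansion, Diophantine approximation.

## 1. Introduction

This paper is concerned with the true level of tests based on least absolute deviations (LAD) and regression quantiles. Let $(Y,X),(Y_1,X_1),\dots,(Y_n,X_n)$ be i.i.d. random vectors in $\mathbb R\times\mathbb R^d$. We call the law of $X$ the *design*. For $\alpha\in(0,1)$ put $\psi(s)=\alpha-\mathbf 1(s<0)$, $\varrho(s)=s\psi(s)$ and

$$Q(t)=\mathbf E[\varrho(Y-t^TX)-\varrho(Y)],\qquad Q_n(t)=\frac1n\sum_{i=1}^n\varrho(Y_i-t^TX_i).$$

Let $t_0$ minimize $Q$ and let $t_n$ minimize $Q_n$. If $Q_n$ has several minimizers, we take the lexicographically smallest. We do not assume that $t_0^TX$ is a conditional quantile of $Y$.

If $Y$ has a regular conditional density $f(y|x)$, then $n^{1/2}(t_n-t_0)$ is asymptotically $N(0,\Sigma)$, where

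$$\Sigma=D^{-1}VD^{-1},\qquad D=\mathbf Ef(t_0^TX|X)XX^T,\qquad V=\mathbf E\psi^2(Y-t_0^TX)XX^T.$$

Let $H$ be a $p\times d$ matrix of rank $p$. Tests and confidence ellipsoids for $Ht_0$ rest on the fact that the distribution function of

$$W_n=n(t_n-t_0)^TH^T(H\Sigma H^T)^{-1}H(t_n-t_0)\tag{1}$$

tends to $F_p$, the distribution function of $\chi^2(p)$. In practice one uses the statistic $\widehat W_n$ obtained by replacing $D$ and $V$ in (1) with

$$\widehat D_n=\frac1{nh}\sum_{i=1}^nK\Big(\frac{Y_i-t_n^TX_i}{h}\Big)X_iX_i^T,\qquad \widehat V_n=\frac1n\sum_{i=1}^n\psi^2(Y_i-t_n^TX_i)X_iX_i^T,\tag{2}$$

where $K$ is a kernel and $h=h_n$ is a bandwidth (Powell 1991, Niemiro 1995).

Niemiro (1995) proved that $\widehat D_n-D=O_p(n^{-2/5})$ for $h\asymp n^{-1/5}$; see also Kato (2012). He then asked what this means for the tests. His heuristic answer was that the $\chi^2$ approximation to (1) has error $O(n^{-1/4})$, the size of the Bahadur remainder, and that estimation of $D$ adds $O(n^{-2/5})$.

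Without regressors the question is well understood. Hall and Sheather (1988) expanded the distribution of a Studentized sample quantile. They found that two-sided intervals call for a bandwidth of order $n^{-1/3}$ and then have error $O(n^{-2/3})$. Kaplan (2015) removed the variance term of this expansion by changing the critical value, and also treated two samples.

The Hall–Sheather rule is widely used in regression, where less has been proved. De Angelis, Hall and Young (1993) gave expansions for the LAD estimator with smoothly distributed regressors. Horowitz (1998) obtained errors $O(n^{-\gamma})$, $\gamma<1$, by smoothing the criterion and bootstrapping; for $\gamma$ close to 1 he needs many derivatives of $f$. Goh and Knight (2009) studied Wald tests with difference-quotient estimates of the nuisance parameter.

The closest result is due to Portnoy (2012). For a correct linear model and fixed regressors satisfying a Cramér-type condition, he approximated the density of $t_n$ with relative error $O(n^{-1/2}\log^{3/2}n)$. He also sketched a bound $O(n^{-2/3}\log n)$ for intervals based on difference quotients, and remarked that explicit expansions could be developed for smooth random designs. His results are conditional on the regressors, whereas ours are unconditional.

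We assume that $X$ is bounded, that near the hyperplane $y=t_0^Tx$ the density is bounded away from zero and has two bounded derivatives, and that $K$ is symmetric with compact support. For bandwidths between the orders $n^{-1/2}$ and $n^{-1/5}$ we prove that, whatever the design,

$$\mathbf P(\widehat W_n\le c)-\mathbf P(W_n\le c)=-cF_p'(c)\Big(a_nh^2+\frac b{nh}\Big)+O(n^{-1}+h^4).\tag{3}$$

Here $a_n\to a$, and $a$, $b$ are explicit. A data-based change of $c$ removes the term $b/(nh)$ (Theorem 1).

The error of the $\chi^2$ approximation to $W_n$ itself is $o(n^{-1/2})$ for every design. It is $O(n^{-1})$ for rational $\alpha$ and the usual mixtures of discrete and continuous regressors (Theorem 2). Thus, for $h\asymp n^{-1/5}$ and $a\ne0$, estimation of $D$ is the dominant source of error. For the usual designs we obtain the Hall–Sheather expansion in regression, and a corrected test with error $O(n^{-1})$. This is the order familiar from smooth parametric models, and it needs no resampling, no smoothing of $\varrho$ and only two derivatives of $f$.

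Some condition on the design is necessary for these rates. Theorem 3 gives a correctly specified model in which the exponent of the error is determined by the Diophantine type of the design.

The main obstacle is that the density of $t_n$ involves the probability that a sum of $n-d$ vectors falls in a bounded parallelepiped. For a general design this probability has no Gaussian approximation. We overcome this with a geometric identity (Lemma 3) and an exchangeability argument.

## 2. The density of the estimator

The following assumptions stand throughout, with some constant $L$.

**A1.** $|X|\le L$ and $\mathbf EXX^T$ is positive definite.

**A2.** Given $X=x$, $Y$ has a density $f(y|x)$. For $|y-t_0^Tx|\le1/L$ it is twice differentiable in $y$, with $1/L\le f\le L$, $|f'|\le L$ and $|f''|\le L$.

In the proofs we take $t_0=0$, which amounts to replacing $Y$ by $Y-t_0^TX$, and we assume that $n$ is large. Constants may depend on $\alpha$ and on the law of $(Y,X)$. Put $u_n=n^{1/2}(t_n-t_0)$ and $\langle z\rangle=1+|z|$. For every $k$,

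$$\mathbf P(|u_n|>\log n)=O(n^{-k}).\tag{4}$$

Indeed, let $r=n^{-1/2}\log n$ and consider the convex function $v\mapsto r^{-2}(Q_n(rv)-Q_n(0))$. At a fixed $v$, Hoeffding's inequality shows that it is within $\varepsilon$ of $v^TDv/2$ with probability $1-O(n^{-k})$. For convex functions, closeness on a suitable finite set implies uniform closeness on the unit ball (Rockafellar 1970, Th. 10.8). Hence all minimizers lie in that ball. In particular, we may ignore samples in which the $X_i$ do not span $\mathbb R^d$.

From now on $t=n^{-1/2}u$ with $|u|=O(\log n)$. Write

$$U=Y-t^TX,\quad B=\mathbf 1(U<0),\quad g=\psi(U)X,\quad f_t(x)=f(t^Tx|x),\quad \pi_t(x)=\mathbf P(B=1|X=x).$$

By **A2**, $\pi_t$ is bounded away from 0 and 1. The matrix $V_t=\operatorname{Var}g$ has two bounded derivatives in $t$, and $V_0=V$ is positive definite. Also

$$G(t):=\mathbf Eg=-Dt+G_2(t)+O(|t|^3),\tag{5}$$

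where $G_2$ is a homogeneous quadratic map.

For $x_1,\dots,x_d\in\mathbb R^d$ let $\Pi=\sum_j[-\alpha,1-\alpha]x_j$. For a polytope $A$, the symbol $\mathbf 1_A(y)$ will mean the limit, as $\varepsilon\downarrow0$, of the ordinary indicator at $y-(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$. This convention removes part of the boundary and leaves a convex set.

We use the exact density of Koenker and Bassett (1978), together with the residuals. The point $t_n$ is characterized by minimizing $nQ_n(t)+(\varepsilon,\dots,\varepsilon^d)t$ for all small $\varepsilon>0$. Almost surely it has exactly $d$ zero residuals, with linearly independent $X_j$. If these have indices $1,\dots,d$, the first order condition reads

$$\mathbf 1_\Pi(S)=1,\qquad S=\sum_{i>d}g_i,$$

where $\Pi$ is built from $X_1,\dots,X_d$. For a symmetric function $\Phi$ of the $n$ pairs $(U_i,X_i)$ define

$$\mathbf M_u\Phi=\binom nd n^{-d/2}\,\mathbf E\Big[|\det(X_1,\dots,X_d)|\prod_{j\le d}f_t(X_j)\,\mathbf 1_\Pi(S)\,\Phi\Big],\tag{6}$$

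where $U_1,\dots,U_d$ are set to zero in $\Phi$. Change variables from $(Y_1,\dots,Y_d)$ to $t$. We find that $\int_A\mathbf M_u\Phi\,du$ is the expectation, on the event $\{u_n\in A\}$, of $\Phi$ evaluated at the fitted residuals. Here $\Phi$ may also depend on $u$. In particular, $p_n(u)=\mathbf M_u1$ is the density of $u_n$. We use the notation (6) for non-symmetric $\Phi$ too.

Fix a real, even Schwartz function $\eta$ on $\mathbb R^d$ whose Fourier transform $\hat\eta$ equals 1 near zero and vanishes outside a sufficiently small ball. For a function $\zeta$ of one observation, and $m$ observations, put

$$S_m=\sum g_i,\qquad N_m(\zeta)=m^{-1/2}\sum(\zeta_i-\mathbf E\zeta).$$

A function called bounded may depend on $n$ and $t$, but its bound may not. Let $\varphi_t$ be the $N(0,V_t)$ density and $\phi$ the $N(0,\Sigma)$ density. Thus $\phi(u)=\varphi_0(Du)\det D$.

**LEMMA 1.** *Let $n/3\le m\le n$, let $\zeta$ be bounded and put $z=m^{-1/2}(y-mG(t))$. For every $k$, uniformly in $y$ and $t$,*

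$$m^{d/2}\,\mathbf E\eta(S_m-y)=\varphi_t(z)(1+m^{-1/2}P_t(z))+O(n^{-1}\langle z\rangle^{-k}),\tag{7}$$

$$m^{d/2}\,\mathbf EN_m(\zeta)\eta(S_m-y)=\varphi_t(z)\operatorname{Cov}(\zeta,g)V_t^{-1}z+O(n^{-1/2}\langle z\rangle^{-k}),\tag{8}$$

$$m^{d/2}\,\mathbf P(|S_m-y|\le1)=O(\langle z\rangle^{-k}).\tag{9}$$

*Here $P_t$ is an odd cubic polynomial whose coefficients are Lipschitz in $t$.*

Proof. This is the standard Fourier argument (Bhattacharya and Ranga Rao 1976, §9). Let $\tilde\chi$ be the characteristic function of $g-G(t)$. The left side of (7) equals

$$(2\pi)^{-d}\int e^{-is^Tz}\,\hat\eta(s/\sqrt m)\,\tilde\chi(s/\sqrt m)^m\,ds.$$

Since $g$ is bounded, $\log\tilde\chi$ is analytic in a fixed complex neighbourhood of zero. By Taylor's formula and Cauchy's estimates, $\hat\eta(s/\sqrt m)\tilde\chi(s/\sqrt m)^m$ differs from

$$e^{-s^TV_ts/2}\big(1+\tfrac16m^{-1/2}\mathbf E(is^T(g-G(t)))^3\big)$$

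by a function which, with each of its derivatives, is $O(m^{-1}e^{-\varepsilon|s|^2})$ for some $\varepsilon>0$. Integration by parts gives (7).

For (8), one factor $\tilde\chi$ is replaced by $m^{1/2}\mathbf E(\zeta-\mathbf E\zeta)e^{is^T(g-G(t))/\sqrt m}$. This equals $i\operatorname{Cov}(\zeta,g)s$ up to a remainder which, with its derivatives, is $O(m^{-1/2}\langle s\rangle^2)$.

For (9), integrate by parts in the same way, with $\eta$ replaced by a non-negative Schwartz function of small spectrum that exceeds 1 on the unit ball. ■

**LEMMA 2.** *Let $n-d\le m\le n$. Suppose $\mathbf E\zeta=0$, $|\zeta|\le s$ and $n\mathbf E|\zeta|^2\le s^2$. Then for all $q$ and $k$,*

$$\mathbf E\Big|\sum_{i=1}^m\zeta_i\Big|^q\,\mathbf 1(|S_m-y|\le1)=O(s^qn^{-d/2}\langle z\rangle^{-k}).$$

Proof. Split the sample into halves. It suffices to treat the sum of $\zeta_i$ over one half, of size $m'$. Condition on this half and apply (9) to the other. The conditional probability of the event is $O(n^{-d/2}\langle z\rangle^{-k}\langle N_{m'}(g)\rangle^k)$. The Cauchy–Schwarz and Rosenthal inequalities finish the proof. ■

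We write $O_*(s)$ for a function of $u$ that is $O(s\langle u\rangle^{-k})$ for every $k$. A random quantity $\Phi$ is $\mathcal O(s)$ if $\mathbf M_u|\Phi|^q=O_*(s^q)$ for every $q$. By Hölder's inequality these symbols multiply, and they absorb powers of $\langle u\rangle$.

The weight in (6) is $O(n^{d/2})$ and vanishes unless $S$ is bounded. Hence (5) and (9) give $1=\mathcal O(1)$, and the sum in Lemma 2, taken over $i>d$, is $\mathcal O(s)$.

The next lemma lets us replace $\mathbf 1_\Pi$ by a smooth function. It is a signed form of the two tilings of a zonotope with $d+1$ generators (cf. Shephard 1974).

**LEMMA 3.** *Let $x_1,\dots,x_d,e\in\mathbb R^d$ and $\Pi_j=[0,1]e+\sum_{i\ne j}[-\alpha,1-\alpha]x_i$. Let $\Delta=\det(x_1,\dots,x_d)$, and let $\Delta_j$ be this determinant with $e$ in place of $x_j$. For all $y$,*

$$\operatorname{sign}\Delta\,[\mathbf 1_\Pi(y)-\mathbf 1_\Pi(y-e)]=\sum_{j=1}^d\operatorname{sign}\Delta_j\,[\mathbf 1_{\Pi_j}(y+\alpha x_j)-\mathbf 1_{\Pi_j}(y+(\alpha-1)x_j)].$$

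Proof. Put

$$J(\xi)=-i\int_0^1e^{iv\xi^Te}\,dv\ \prod_j\int_{-\alpha}^{1-\alpha}e^{iv\xi^Tx_j}\,dv.$$

Integrating the two sides against $e^{i\xi^Ty}dy$ gives $J(\xi)\Delta\,\xi^Te$ and $J(\xi)\sum_j\Delta_j\xi^Tx_j$. These agree by Cramer's rule. Both sides are locally constant off finitely many hyperplanes, so they are equal there. Our convention on boundaries extends the equality to all $y$. ■

**PROPOSITION.** *Let $m=n-d$. Let $w(X)$ and $\zeta(X,B)$ be bounded, and compute $N_m(\zeta)$ from the observations $i>d$. Then*

$$p_n(u)=\phi(u)+O_*(n^{-1/2}),\tag{10}$$

$$\mathbf M_u\sum_{j\le d}w(X_j)=\phi(u)\,\mathbf E[f_0(X)w(X)X^TD^{-1}X]+O_*(n^{-1/2}),\tag{11}$$

$$\mathbf M_uN_m(\zeta)=\phi(u)\operatorname{Cov}(\zeta,g)V^{-1}Du+O_*(n^{-1/2}).\tag{12}$$

Proof. Up to the factor $(1+O(n^{-1}))/d!$, each left side is a sum of terms

$$I=n^{d/2}\,\mathbf E\Big[|\Delta|\prod_{j\le d}w_j(X_j)\,\mathbf 1_\Pi(S)\,\Xi\Big],$$

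where $\Delta=\det(X_1,\dots,X_d)$, the $w_j$ are bounded, and $\Xi$ is 1 or $N_m(\zeta)$. Apply Lemma 3 at $y=S$, multiply by $\Delta\,\Xi\prod w_j(X_j)$, and integrate against $\eta(e)\,de$. Since $\int\eta=1$, we get $I=I_0+I_1+\dots+I_d$, where

$$I_0=n^{d/2}\,\mathbf E\Big[|\Delta|\prod_jw_j(X_j)\int_\Pi\Xi\,\eta(S-y)\,dy\Big],\tag{13}$$

$$I_j=n^{d/2}\int\eta(e)\,\mathbf E\big[\ell_j^TX_j\,w_j(X_j)\{\mathbf 1_{\Pi_j}(S+\alpha X_j)-\mathbf 1_{\Pi_j}(S+(\alpha-1)X_j)\}\,\Xi\big]\,de.$$

Here we used linearity of $\Delta$ in $X_j$ to write $\Delta\operatorname{sign}\Delta_j\prod_{i\ne j}w_i(X_i)=\ell_j^TX_j$. The bounded vector $\ell_j$ and the set $\Pi_j$ depend only on $e$ and on the $X_i$ with $i\le d$, $i\ne j$.

Now give observation $j$ a response with the usual conditional law, and put

$$\beta=\frac{\pi_t(X)-B}{\pi_t(X)(1-\pi_t(X))},\qquad\gamma=\beta\,w_j(X)X.$$

For every function $\Psi$ we have $\mathbf E[\beta\Psi(g)|X]=\Psi(\alpha X)-\Psi((\alpha-1)X)$. In particular, $\gamma$ is bounded and centred. The expectation in $I_j$ becomes $\mathbf E[\ell_j^T\gamma_j\mathbf 1_{\Pi_j}(S+g_j)\Xi]$.

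Observation $j$ is exchangeable with the observations $i>d$, so we may average over these $m+1$ observations. For $\Xi=1$ this gives

$$I_j=\frac{n^{d/2}}{\sqrt{m+1}}\int\eta(e)\,\mathbf E\big[\ell_j^TN_{m+1}(\gamma)\,\mathbf 1_{\Pi_j}(S_{m+1})\big]\,de.\tag{14}$$

If $\Xi=N_m(\zeta)$, we first replace it by $N_{m+1}(\zeta)$, which changes it by $O(n^{-1/2})$, and then average. The set $\Pi_j$ lies in a ball of radius $O(\langle e\rangle)$ about zero, and $\eta$ decreases rapidly. In both cases (9) and Lemma 2 yield $I_j=O_*(n^{-1/2})$.

Finally, evaluate (13) by (7) or (8), with $z=Du+O(n^{-1/2}\langle u\rangle^2)$. The volume of $\Pi$ is $|\Delta|$, and

$$\mathbf E\,\Delta^2\prod_jw(X_j)=d!\,\det\mathbf E[w(X)XX^T]$$

for bounded $w$. With $w=f_t$ this gives (10) and (12). For (11), apply the identity to $f_t(1+sw)$ and differentiate at $s=0$. ■

By (4) and (10), the law of $u_n$ is within $O(n^{-1/2})$ of $N(0,\Sigma)$ in total variation, for every design satisfying **A1**.

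## 3. The effect of estimating the nuisance parameters

We impose the following conditions on the kernel and the bandwidth.

**K.** $K$ is bounded, measurable and even, vanishes outside $[-1,1]$, and $\int K=1$.

**B.** $h^{-1}=O(n^{1/2})$ and $h=O(n^{-1/5})$.

Put $\kappa=\int K^2$ and $R=H^T(H\Sigma H^T)^{-1}H$. Define five quadratic forms in $X$:

$$q_0=X^TD^{-1}X,\quad q_1=X^TD^{-1}RD^{-1}X,\quad q_2=X^TD^{-1}R\Sigma X,\quad q_3=X^T\Sigma R\Sigma X,\quad q_4=X^T\Sigma X.$$

For a fixed critical value $c>0$ let

$$a_n=\frac2{ph^2}\,\mathbf E\,q_2\int K(v)[f(t_0^TX+hv|X)-f(t_0^TX|X)]\,dv,$$

$$b=\frac1p\,\mathbf E\,f(t_0^TX|X)\Big[2(K(0)-\kappa)q_0q_2+\kappa q_1(q_3-q_4)+\frac{\kappa c}{p+2}(2q_2^2+q_1q_3)\Big].\tag{15}$$

By dominated convergence,

$$a_n\to a=\frac1p\int v^2K(v)\,dv\ \mathbf E[f''(t_0^TX|X)q_2].$$

Let $\hat b_n$ be the plug-in estimate of (15). That is, we replace $D,V$ by (2), and $\mathbf Ef(t_0^TX|X)[\,\cdot\,]$ by $(nh)^{-1}\sum_iK((Y_i-t_n^TX_i)/h)[\,\cdot\,]_i$. The corrected critical value is

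$$\hat c_n=c\Big(1+\frac{\hat b_n}{nh}\Big).\tag{16}$$

If a matrix to be inverted is singular, the statistics may be defined arbitrarily.

**THEOREM 1.** *Under* **A1**, **A2**, **K** *and* **B**, *for every fixed $c>0$,*

$$\mathbf P(\widehat W_n\le c)=\mathbf P(W_n\le c)-cF_p'(c)\Big(a_nh^2+\frac b{nh}\Big)+O(n^{-1}+h^4),$$

$$\mathbf P(\widehat W_n\le\hat c_n)=\mathbf P(W_n\le c)-cF_p'(c)\,a_nh^2+O(n^{-1}+h^4).$$

Proof. Put

$$\tau=(nh)^{-1},\qquad\sigma=\tau^{1/2},\qquad\nu=n^{-1/2}+h^2,\qquad m=n-d.$$

By **B**, $\tau=O(n^{-1/2})$ and $\nu=O(\sigma)$. Note that $\sigma h^{1/2}=n^{-1/2}$. The permitted remainder is $O(\nu^2)$. We treat both assertions together, using the critical value $c(1+\iota\tau\hat b_n)$ with $\iota\in\{0,1\}$. Multiplying $H$ on the left by an invertible matrix changes nothing, so we assume $H\Sigma H^T=I$.

*Step 1. The estimates under $\mathbf M_u$.* All our estimates are functions of

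$$\widehat\Theta=\frac1n\sum_{i=1}^n\Upsilon_i,\qquad\Upsilon=\big(h^{-1}K(U/h)X^{\otimes2},\ h^{-1}K(U/h)X^{\otimes4},\ \psi^2(U)X^{\otimes2}\big).$$

Its target is $\Theta=(D,\mathbf Ef_0X^{\otimes4},V)$. By **A2** and **K**,

$$\mathbf E\Upsilon=\Theta+\Theta_n+A_nt+O(|t|^2).$$

Here $\Theta_n=O(h^2)$ has third component zero, $A_n$ is a bounded linear map, and neither depends on $t$.

Since $\mathbf P(|U|\le h\,|\,X,B)=O(h)$, the function $\zeta=\mathbf E(\Upsilon|X,B)$ is bounded. Let $\mathcal G$ be generated by all the $X_i$ and by the $B_i$ with $i>d$. The weight in (6) is $\mathcal G$-measurable, so we may take conditional expectations given $\mathcal G$ under $\mathbf M_u$. Write

$$\widehat\Theta-\Theta=Z+Z',\qquad Z=\frac1n\sum_{i>d}(\Upsilon_i-\zeta_i).$$

The third component of $Z$ is zero. The term $Z'$ is $\mathcal G$-measurable, and

$$Z'=\Theta_n+n^{-1/2}(A_nu+N_m(\zeta))+\tau K(0)\sum_{j\le d}(X_j^{\otimes2},X_j^{\otimes4},0)+\mathcal O(n^{-1}).$$

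The term with $K(0)$ comes from the $d$ zero residuals. Lemma 2 gives $Z=\mathcal O(\sigma)$ and $Z'=\mathcal O(\nu)$.

The covariance $\operatorname{Cov}(\zeta,g)=\operatorname{Cov}(\Upsilon,g)$ is Lipschitz in $t$, uniformly in $h$, as the substitution $U=hv$ shows. The Proposition therefore yields

$$\mathbf M_uZ'=\phi(u)\big[\Theta_n+\tau K(0)\,\mathbf Ef_0q_0(X^{\otimes2},X^{\otimes4},0)+n^{-1/2}A_n'u\big]+O_*(\nu^2),\tag{17}$$

where $A_n'$ is a linear map that does not depend on $u$.

Given $\mathcal G$, the summands of $Z$ are independent and centred. If $Z_D$ denotes the first component of $Z$, then

$$\mathbf E(Z|\mathcal G)=0,\qquad\mathbf E(Z_D^{\otimes2}|\mathcal G)=\tau\kappa\,\mathbf Ef_0X^{\otimes4}+\mathcal O(n^{-1}),\qquad\mathbf E(Z^{\otimes3}|\mathcal G)=O(\tau^2).\tag{18}$$

To see the middle formula, note that its left side is $\tau/n$ times a sum of $m$ bounded i.i.d. terms with mean $\kappa\mathbf Ef_0X^{\otimes4}+O(h+|t|)$. Lemma 2 applies, and $\tau(h+n^{-1/2})=O(n^{-1})$.

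Let $\mathcal E=\{|\widehat\Theta-\Theta|\le n^{-1/8}\}$. Since $\sigma=O(n^{-1/4})$, the indicator of its complement is $\mathcal O(n^{-k})$ for every $k$.

*Step 2. Reduction to the boundary of the acceptance region.* Use coordinates $u=rv+w$, where

$$v=\Sigma H^T\omega,\qquad\omega\in\mathbb R^p,\quad|\omega|=1,\qquad r\ge0,\qquad Hw=0.$$

Then $du=r^{p-1}dr\,d\omega\,dw$ for a suitable normalization of $dw$. Put $r_0=c^{1/2}$ and $\widehat\Omega=H\widehat D_n^{-1}\widehat V_n\widehat D_n^{-1}H^T$. On $\mathcal E$, the events to be compared are $\{r\le r_0+\delta\}$ and $\{r\le r_0\}$, where

$$\delta=r_0\big[(1+\iota\tau\hat b_n)^{1/2}(\omega^T\widehat\Omega^{-1}\omega)^{-1/2}-1\big].$$

We have $\delta\mathbf 1_{\mathcal E}=\mathcal O(\sigma)$. For fixed $\omega$, $\delta$ depends only on the residuals and the regressors. As in Fisher's (1934) treatment of location models, we hold these fixed and move $u$.

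Let $U^*=U$ if $|U|\le h$, and $U^*=\pm\infty$, according to the sign of $U$, otherwise. Given $X=x$, the variable $U^*$ has a density $l_t$ with respect to Lebesgue measure plus two atoms. It equals

$$f(t^Tx+U^*|x)\ \text{ on }[-h,h],\qquad F(t^Tx-h|x)\ \text{ at }-\infty,\qquad1-F(t^Tx+h|x)\ \text{ at }+\infty,$$

where $F(\cdot|x)$ is the conditional distribution function. The factor $f_t(X_j)$ in (6) is $l_t$ at $U_j^*=0$. Moreover, $S$, $\Pi$ and $\widehat\Theta$ are functions of the pairs $(U_i^*,X_i)$, and these functions do not involve $t$. Thus, for any function $\Phi$ of these pairs,

$$\mathbf M_{u+sv}\Phi=\mathbf M_u\,\Phi e^{\Lambda(s)},\qquad\Lambda(s)=\sum_{i=1}^n\log\frac{l_{t+sv/\sqrt n}}{l_t}(U_i^*,X_i).\tag{19}$$

By (4) and (19), the difference of the two probabilities equals, up to $O(n^{-1})$,

$$\iint J(r_0v+w)\,r_0^{p-1}\,d\omega\,dw,\qquad J(u)=\mathbf M_u\,\mathbf 1_{\mathcal E}\int_0^\delta\Big(1+\frac s{r_0}\Big)^{p-1}e^{\Lambda(s)}\,ds.\tag{20}$$

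The integral is over $|w|\le C\log n$, for a large constant $C$.

*Step 3. Expansion of $J$.* The function $\log l_t$ has two bounded derivatives in $t$ on $[-h,h]$, and three at the atoms. The number $n_h$ of residuals in $[-h,h]$ is $\mathcal O(nh)$. Hence, for $|s|\le1$,

$$\Lambda(s)=s\Lambda_1+\tfrac12s^2\Lambda_2+O(s^2n_h/n+|s|^3n^{-1/2}).$$

Here $\Lambda_1=n^{-1/2}\sum_i\partial_v\log l_t(U_i^*,X_i)$. The term $\Lambda_2$ is $n^{-1}\sum_{i>d}\partial_v^2\log l_t$, with each summand evaluated at the atom that has the sign of $U_i$. Thus $\Lambda_2$ is bounded and $\mathcal G$-measurable.

The conditional mean of $\partial_v\log l_t$ given $(X,B)$ is $\zeta_0=-\beta f_t(X)v^TX$. The difference $\partial_v\log l_t-\zeta_0$ is bounded, and it is $O(h)$ at the atoms. By Lemma 2,

$$\Lambda_1=N_m(\zeta_0)+\Lambda'+\mathcal O(n^{-1/2}),\qquad\Lambda'=\mathcal O(h^{1/2}),$$

where, given $\mathcal G$, $\Lambda'$ is a sum of independent centred terms. Only the diagonal terms contribute to a third moment, so

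$$\mathbf E(Z^{\otimes2}\Lambda'|\mathcal G)=O(nh\cdot\tau^2n^{-1/2})=O(n^{-1}).\tag{21}$$

Also $\operatorname{Cov}(\zeta_0,g)=-v^TD+O(|t|)$ and $v^T\Sigma^{-1}u=r_0$. Hence (12) gives

$$\mathbf M_uN_m(\zeta_0)=-r_0\phi(u)+O_*(n^{-1/2}).\tag{22}$$

Now use $|e^\Lambda-1-\Lambda-\Lambda^2/2|\le|\Lambda|^3(1+e^\Lambda)$. By (19), the factor $e^\Lambda$ only changes $\mathbf M_u$ to $\mathbf M_{u+sv}$. We have $\Lambda(s)=\mathcal O(|s|)$ under both, since the roles of $u$ and $u+sv$ can be exchanged. Likewise $\delta\mathbf 1_{\mathcal E}=\mathcal O(\sigma)$ under both. By Markov's inequality for the event $|\delta|\ge|s|$, this remainder contributes

$$O_*\Big(\int|s|^3\min\{1,(\sigma/|s|)^5\}\,ds\Big)=O_*(\sigma^4)=O_*(n^{-1}).$$

Integrating the other terms, and using $h\sigma^3=O(n^{-1})$, we obtain

$$J(u)=\mathbf M_u\,\mathbf 1_{\mathcal E}\Big[\delta+\frac{\delta^2}2\Big(\Lambda_1+\frac{p-1}{r_0}\Big)+\delta^3\Lambda_3\Big]+O_*(n^{-1}),\tag{23}$$

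where $\Lambda_3$ is a fixed polynomial in $\Lambda_1$ and $\Lambda_2$.

Next, $\delta$ is a smooth function of $(\widehat\Theta-\Theta,\tau)$ near zero. Let $\mathcal L$ and $\mathcal Q$ be the linear and quadratic terms of its Taylor series at $\tau=0$. They are even in $\omega$, and they do not involve the second component of $\widehat\Theta$. On $\mathcal E$,

$$\begin{aligned}\delta&=\mathcal LZ+\mathcal LZ'+\mathcal Q(Z)+\tfrac12\iota\tau r_0b+\rho_1+\mathcal O(\nu^2),\\ \delta^2&=(\mathcal LZ)^2+\rho_2+\mathcal O(\nu^2),\qquad\delta^3=\rho_3+\mathcal O(\nu^2).\end{aligned}$$

Each $\rho_j$ is the sum of a cubic form in $Z$ with bounded non-random coefficients and a linear form in $Z$ with $\mathcal G$-measurable coefficients of order $\mathcal O(\nu)$.

Substitute these expressions in (23) and drop $\mathbf 1_{\mathcal E}$. The following terms are negligible.

- By (18), $\mathbf E(\rho_j|\mathcal G)=O(\tau^2)$. So $\rho_j$ times a $\mathcal G$-measurable factor of order $\mathcal O(1)$ contributes $O_*(n^{-1})$.
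- We have $\rho_j=\mathcal O(\nu\sigma)$. So any product containing both $\rho_j$ and $\Lambda_1-N_m(\zeta_0)$ is $\mathcal O(\nu\sigma h^{1/2})=\mathcal O(\nu^2)$.
- By (21), $(\mathcal LZ)^2(\Lambda_1-N_m(\zeta_0))$ contributes $O_*(n^{-1})$.

Write $\mathcal L_X$ and $\mathcal Q_X$ for the values of $\mathcal L$ and $\mathcal Q$ at $(XX^T,0,0)$. Formulae (10), (17), (18) and (22) now give

$$\begin{aligned}J(u)={}&\phi(u)\Big\{\mathcal L\Theta_n+\tfrac12\iota\tau r_0b+\tau\,\mathbf Ef_0\Big[K(0)q_0\mathcal L_X+\kappa\mathcal Q_X+\kappa\,\frac{p-1-c}{2r_0}\,\mathcal L_X^2\Big]\Big\}\\&+n^{-1/2}\phi(u)\,\mathcal LA_n'u+O_*(\nu^2).\end{aligned}\tag{24}$$

*Step 4. Integration.* The term of order $n^{-1/2}$ in (24) changes sign under $(\omega,w)\mapsto(-\omega,-w)$, so it disappears from (20). The expression in braces depends on $u$ only through $\omega$. Thus, up to $O(\nu^2)$, (20) is $2r_0F_p'(c)$ times its average over the unit sphere.

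To find this average, put $x_1=HD^{-1}X$, $x_2=H\Sigma X$ and $M=x_1x_2^T+x_2x_1^T$. If $\widehat D_n=D+sXX^T$ and $\widehat V_n=V$, then

$$\widehat\Omega=I-sM+s^2(q_0M+q_4x_1x_1^T)+O(s^3).$$

Hence $\omega^T\widehat\Omega^{-1}\omega=1+se_1+s^2e_2+O(s^3)$, where

$$e_1=\omega^TM\omega,\qquad e_2=\omega^T(M^2-q_0M-q_4x_1x_1^T)\omega.$$

It follows that $\mathcal L_X=-r_0e_1/2$ and $\mathcal Q_X=r_0(3e_1^2/8-e_2/2)$. The square bracket in (24) is therefore

$$-\frac{r_0}2\Big[K(0)q_0e_1+\kappa e_2+\kappa\,\frac{c-p-2}4\,e_1^2\Big].$$

Since $|x_1|^2=q_1$, $x_1^Tx_2=q_2$ and $|x_2|^2=q_3$, the spherical averages of $e_1$, $e_2$ and $e_1^2$ are

$$\frac{2q_2}p,\qquad\frac{2q_2^2+2q_1q_3-2q_0q_2-q_1q_4}p,\qquad\frac{4(2q_2^2+q_1q_3)}{p(p+2)}.$$

Comparing with (15), we see that the braces in (24) average to $-\frac12r_0[a_nh^2+(1-\iota)\tau b]$. Both assertions follow. ■

For example, let $X=1$ and let $K$ be uniform on $[-1,1]$. Then $b=c/(2f(t_0))$. With $z=c^{1/2}$ and $k=nhf(t_0)$, the correction (16) replaces $z$, to first order, by $z+z^3/(4k)$. This has the same form as the one-sample correction of Kaplan (2015).

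## 4. Conditions on the design and rates of convergence

It remains to compare $\mathbf P(W_n\le c)$ with $F_p(c)$. Here the arithmetic of the design matters.

### 4.1. General designs

Let $\chi_t(\xi)=\mathbf Ee^{i\xi^Tg}$, and let $\chi$ be this function at $t=t_0$. The set $\Gamma=\{\xi:|\chi(\xi)|=1\}$ is a subgroup of $\mathbb R^d$. It is discrete, because $V$ is positive definite. Define

$$T_n=\sup\big\{T\le n^{1/2}:\ n(1-|\chi(\xi)|^2)\ge\log^2n\ \text{ whenever }\ 1\le\operatorname{dist}(\xi,\Gamma)\le T\big\}.$$

The function $|\chi|$ is $\Gamma$-periodic, and each set $\{\varepsilon\le\operatorname{dist}(\xi,\Gamma)\le T\}$ is compact modulo $\Gamma$. Hence $|\chi|$ is bounded away from 1 on such a set, and *$T_n\to\infty$ for every design*. The following condition describes the usual designs.

**D.** The level $\alpha$ is rational and $X=(X',X'')$, where $X'$ takes finitely many values, all with rational coordinates, and

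$$\limsup_{|\xi''|\to\infty}\ \sup_{\xi'}|\mathbf Ee^{i\xi^TX}|<1.$$

Either part of $X$ may be absent. The last requirement holds, for instance, if $X''$ has a density.

*Under* **D** *we have $T_n=n^{1/2}$ for large $n$.* Indeed, conditioning on $X$ gives

$$|\chi(\xi)|\le1-\mathbf E\,\pi_0(X)(1-\pi_0(X))(1-\cos\xi^TX),$$

which is bounded away from 1 for large $|\xi''|$. For bounded $\xi''$ we use compactness, since $\chi$ has a full lattice of periods in $\xi'$.

**THEOREM 2.** *Under* **A1** *and* **A2**, *uniformly over Borel sets $A$ with $A=-A$,*

$$\mathbf P(u_n\in A)=\int_A\phi(u)\,du+O(n^{-1/2}T_n^{-1}).$$

*In particular, $\sup_c|\mathbf P(W_n\le c)-F_p(c)|$ is $o(n^{-1/2})$ for every design, and $O(n^{-1})$ under* **D**.

We need a local limit theorem of the type proved by Stone (1967). Let $E_1$ be the span of $\Gamma$ and let $E_2$ be its orthogonal complement, of dimension $d_2$. The laws of $(X,B)$ for different $t$ have mutually bounded densities. This has two consequences. First,

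$$1-|\chi_t(\xi)|^2=\mathbf E[1-\cos\xi^T(g_1-g_2)]\asymp1-|\chi(\xi)|^2.\tag{25}$$

Second, $S_m$ lies in a union of slices $y+E_2$, where $y$ runs through a translate, independent of $t$, of the lattice $\{y\in E_1:\Gamma^Ty\subset2\pi\mathbb Z\}$. Let $\lambda_m$ be Lebesgue measure on these slices, multiplied by the covolume of the lattice.

**LEMMA 4.** *Let $n-d\le m\le n$ and let $\zeta$ be bounded. Let $A$ be a convex Borel subset of $\{|y|\le r\}$, where $r\ge1$. For every $k$ there is $C$ such that*

$$\big|m^{d/2}\,\mathbf EN_m(\zeta)\mathbf 1_A(S_m)-\lambda_m(A)\varphi_0(Du)\operatorname{Cov}(\zeta,g)V^{-1}Du\big|\le Cr^CT_n^{-1}\langle u\rangle^{-k}.$$

Proof. Write $T=T_n$. Let $\Psi$ be a function on finitely many slices which, on each of them, is a Schwartz function with spectrum in the ball of radius $T/2$. Put $\hat\Psi(\xi)=\int e^{-i\xi^Ty}\Psi\,d\lambda_m$. If $\mathcal V$ is the Voronoi cell of $\Gamma$ in $E_1$, and $\Xi$ is 1 or $N_m(\zeta)$, then

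$$\mathbf E\,\Xi\Psi(S_m)=(2\pi)^{-d}\int_{\mathcal V\times E_2}\hat\Psi(\xi)\,\mathbf E[\Xi e^{i\xi^TS_m}]\,d\xi.$$

Where the integrand is non-zero, $\operatorname{dist}(\xi,\Gamma)=|\xi|<T$. We may assume that $\hat\eta$ is supported in $\mathcal V\times E_2$. Insert $1=\hat\eta+(1-\hat\eta)$. By (25) and the definition of $T_n$, the expectation in the second part is $O(n^{1/2}e^{-\varepsilon\log^2n})$ for some $\varepsilon>0$. Thus, for every $k$ and all $m$ between $n/3$ and $n$,

$$\mathbf E\,\Xi\Psi(S_m)=\int\Psi(y)\,\mathbf E[\Xi\eta(S_m-y)]\,d\lambda_m(y)+O\Big(n^{-k}\int|\Psi|\,d\lambda_m\Big).\tag{26}$$

If $d_2=0$, take $\Psi=\mathbf 1_A$ and apply (8). Suppose $d_2>0$.

Let $B_y$ be the ball with centre $y$ and radius $1/T$ within a slice. Apply (26) and (7) with $\Xi=1$ and a non-negative majorant $\Psi$ of $\mathbf 1_{B_y}$, obtained by rescaling a fixed function. We get

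$$\mathbf P(S_m\in B_y)=O(T^{-d_2}n^{-d/2}\langle z\rangle^{-k}).$$

The last term of (26) is absorbed here, because the probability vanishes unless $|z|=O(n^{1/2})$. The splitting argument of Lemma 2 gives the same bound for $\mathbf E|N_m(\zeta)|\mathbf 1_{B_y}(S_m)$.

Now let $\Psi$ be the convolution of $\mathbf 1_A$, along $E_2$, with a Schwartz probability density of spectral radius $1/2$ rescaled to width $1/T$. Then $\int\Psi\,d\lambda_m=\lambda_m(A)$. By (26) and (8), the assertion holds with $\Psi$ in place of $\mathbf 1_A$, since $n^{-1/2}\le T^{-1}$.

On a slice meeting $A$, let $s(y)$ be the distance from $y$ to the boundary of the section of $A$. Then $|\Psi-\mathbf 1_A|=O(\langle Ts(y)\rangle^{-k'})$ for every $k'$. This bound varies by a bounded factor on each $B_y$. Covering the slices by such balls, we obtain

$$m^{d/2}\,\mathbf E|N_m(\zeta)|\,|\Psi-\mathbf 1_A|(S_m)\le C\langle u\rangle^{-k}\int\langle y\rangle^k\langle Ts(y)\rangle^{-k'}\,d\lambda_m(y),$$

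where the integral is over the $O(r^d)$ slices that meet $A$. By convexity, the set $\{s(y)\le\varepsilon\}$ has volume $O(\varepsilon(r+\varepsilon)^{d_2-1})$ in each slice. For large $k'$ the integral is therefore $O(r^C/T)$. ■

Proof of Theorem 2. By (4), it is enough to show that $p_n-\phi$ is an odd function plus $O_*(n^{-1/2}T_n^{-1})$. We return to (13) and (14), with $\Xi=1$ and all $w_j=f_t$.

In (13) use (7), with

$$z=Du+n^{-1/2}(y-G_2(u))+O(n^{-1}\langle u\rangle^3),$$

and expand in $n^{-1/2}$. By **A2** the remainder after the linear term is $O_*(n^{-1})$. The leading term is $d!\,\phi(u)$. The linear term has four parts. The changes in $f_t$ and in $V_t$ each give an even function times a linear function of $u$. The change in $z$ gives multiples of $\nabla\varphi_0(Du)^T(y-G_2(u))$. The Edgeworth term gives a multiple of $\varphi_0(Du)P_0(Du)$. All four are odd in $u$.

In (14), condition on the $X_i$ with $i\le d$, $i\ne j$, and apply Lemma 4 to $A=\Pi_j$. The quantities $\ell_j$ and $\operatorname{Cov}(\gamma,g)=\mathbf Ef_tXX^T$ differ by $O(|t|)$ from their values at $t=0$. The measure $\lambda_{m+1}$ does not depend on $t$. Hence

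$$I_j=n^{-1/2}\varphi_0(Du)\,v_{n,j}^Tu+O_*(n^{-1/2}T_n^{-1})$$

for a vector $v_{n,j}$ that does not depend on $u$. The main term is again odd. ■

Combining Theorems 1 and 2, and noting that $h^2+(nh)^{-1}\ge n^{-2/3}$, we obtain the rates announced in the Introduction.

**COROLLARY.** *Assume* **A1**, **A2**, **K** *and* **B**, *and fix $c>0$.*

(i) *If $h\asymp n^{-1/5}$ and $a\ne0$, then $\mathbf P(\widehat W_n\le c)-F_p(c)$ has exact order $n^{-2/5}$. If $h\asymp n^{-1/3}$, it is $o(n^{-1/2})$.*

(ii) *If $T_n/n^{1/6}\to\infty$, in particular under* **D**, *then*

$$\mathbf P(\widehat W_n\le c)=F_p(c)-cF_p'(c)\Big(ah^2+\frac b{nh}\Big)+o\Big(h^2+\frac1{nh}\Big).$$

(iii) *If $h\asymp n^{-1/2}$, then $\mathbf P(\widehat W_n\le\hat c_n)=F_p(c)+O(n^{-1/2}T_n^{-1})$. In particular, under* **D**,

$$\mathbf P(\widehat W_n\le\hat c_n)=F_p(c)+O(n^{-1}).$$

In (ii), if $ab>0$, the leading error is smallest for $h=(b/(2an))^{1/3}$, and it then has exact order $n^{-2/3}$. If $ab<0$, it vanishes for $h=(-b/(an))^{1/3}$. In (iii), any fixed multiple of $n^{-1/2}$ will do, so $f''$ need not be estimated. The correction costs nothing to first order, because $\widehat D_n\to_pD$, $\widehat V_n\to_pV$ and $\hat c_n\to_pc$.

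### 4.2. A two-point design

We now show that the dependence on the design is real. Consider the following model.

**E.** $d=p=1$ and $\alpha=1/2$. The regressor equals 1 or $\theta$, each with probability $1/2$, where $\theta>0$ is irrational. Given $X$, the response is centred normal, with different variances at the two points.

This is a correctly specified median regression with $t_0=0$, and it satisfies **A1** and **A2**. Let $\mu\in[2,\infty]$ be the irrationality exponent of $\theta$. It is the supremum of those $\mu'$ for which $|\theta-j/q|\le q^{-\mu'}$ holds for infinitely many fractions $j/q$.

For ordinary sums of variables with values $\pm1,\pm\theta$, Bobkov (2018) related the rate in the central limit theorem to the Diophantine type of $\theta$, with the exponent that appears below. The new point here is that heteroscedasticity prevents the arithmetic term from cancelling in a two-sided test, at any fixed critical value.

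**THEOREM 3.** *Assume* **E**, *fix $c>0$ and put $\Delta_n=|\mathbf P(W_n\le c)-F_1(c)|$. Then*

$$\limsup_{n\to\infty}\frac{\log\Delta_n}{\log n}\le-\frac12-\frac1{2(\mu-1)},$$

*with equality if $\mu>2$. Moreover, for every sequence $\varepsilon_n\to0$ there is $\theta$ such that $\Delta_n\ge\varepsilon_nn^{-1/2}$ for infinitely many $n$.*

Proof. Here $\chi(\xi)=\frac12[\cos(\xi/2)+\cos(\theta\xi/2)]$ and $\Gamma=\{0\}$. Suppose $|\xi|\ge1$ and $n(1-\chi(\xi)^2)<\log^2n$. Then $\xi/(2\pi)$ is within $O(n^{-1/2}\log n)$ of an integer $q\ne0$, and $q\theta$ is within the same order of an integer. Hence $T_n\ge n^{1/(2(\mu-1))-o(1)}$, and Theorem 2 gives the upper bound.

For the lower bounds let $n$ be even, $u=(c\Sigma)^{1/2}$ and $t=n^{-1/2}u$. Let $N_1$ and $N_2$ be the sums of $\operatorname{sign}(Y_i-tX_i)$ over the observations with $X_i=1$ and $X_i=\theta$, respectively. By convexity of $Q_n$ and symmetry of the errors,

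$$\mathbf P(W_n>c)=\mathbf P(N_1+\theta N_2>0)+\mathbf P(N_1+\theta N_2\ge0).\tag{27}$$

Put $f_1=f(0|1)$ and $f_2=f(0|\theta)$. The steps of the planar walk $(N_1,N_2)$ have mean $-t(f_1,\theta f_2)+O(t^3)$, covariance $\frac12I+O(t^2)$ and third cumulants $O(t)$. Fourier inversion over a period, with the estimates used for (7), gives for even $k_1+k_2$

$$\mathbf P((N_1,N_2)=k)=\frac2n\Big[\varphi(k/\sqrt n)+O\big(n^{-1}\langle k/\sqrt n\rangle^{-3}\big)\Big],$$

where

$$\varphi(v)=\pi^{-1}\exp\{-(v_1+f_1u)^2-(v_2+\theta f_2u)^2\}.$$

Since $\theta$ is irrational, the two terms in (27) differ by $\mathbf P(N_1=N_2=0)=O(n^{-1})$.

Write $k_1=2j-k_2$. The inequality $k_1+\theta k_2>0$ becomes $j>\vartheta k_2$, where $\vartheta=(1-\theta)/2$ has the same irrationality exponent as $\theta$. Let $s(y)=y-\lfloor y\rfloor-\frac12$. Sum over $j$ by the Euler–Maclaurin formula

$$\sum_{j>y}\Psi(j)=\int_y^\infty\Psi+s(y)\Psi(y)+O\Big(\int|\Psi''|\Big),$$

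and then sum over $k_2$. The integrals add up to $\frac12(1-F_1(c))+O(n^{-1})$. Therefore

$$\Delta_n=4n^{-1/2}|A_n|+O(n^{-1}),\qquad A_n=n^{-1/2}\sum_{k\in\mathbb Z}s(\vartheta k)\,w(k/\sqrt n),\tag{28}$$

where $w(v)=\varphi(-\theta v,v)$. The function $w$ is a multiple of a normal density with mean $\theta u(f_1-f_2)/(1+\theta^2)$. This mean is non-zero, because $f_1\ne f_2$.

Let $j/q$ be a reduced fraction with $q\le n^{1/2}$, and suppose that $\lambda=n^{1/2}(q\vartheta-j)$ satisfies $|\lambda|\le1$. Note that $\lambda\ne0$. Split the sum in (28) according to the residue $l$ of $jk$ modulo $q$. Then $qA_n$ is a sum of $q$ Riemann sums, with step $qn^{-1/2}$, for the functions

$$v\mapsto s\big((l+\lambda v)/q\big)\,w(v),\qquad l=0,\dots,q-1.$$

Each point of $\lambda^{-1}\mathbb Z$ is a discontinuity of exactly one of these functions. Hence their jumps, and those of their first $k$ derivatives, have total size $O(1)$. Also $\sum_ls((l+y)/q)=s(y)$. The Euler–Maclaurin formula of order $k$ now gives

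$$qA_n=\int s(\lambda v)w(v)\,dv+O\big(qn^{-1/2}+q(qn^{-1/2})^k\big).\tag{29}$$

As $\lambda\to0\pm$, the integral tends to $\mp\frac12\int\operatorname{sign}(v)w(v)\,dv\ne0$. So it is bounded away from zero for $0<|\lambda|\le\lambda_0$, with some $\lambda_0\in(0,1]$. By (28) and (29), there is $\varepsilon_0>0$ such that, for any fixed $\varepsilon>0$ and all large even $n$,

$$\Delta_n\ge\varepsilon_0\,q^{-1}n^{-1/2}\qquad\text{if }\ q\le n^{1/2-\varepsilon}\ \text{ and }\ n^{1/2}|q\vartheta-j|\le\lambda_0.\tag{30}$$

If $2<\mu'<\mu$, infinitely many reduced fractions satisfy $|q\vartheta-j|\le q^{1-\mu'}$. Take for $n$ the largest even integer below $\lambda_0^2q^{2(\mu'-1)}$. Then (30) applies, with $q\asymp n^{1/(2(\mu'-1))}$. Letting $\mu'\uparrow\mu$ proves the equality.

Finally, given $(\varepsilon_n)$, choose for each $q$ an even $n_q\ge q^4$ with $\varepsilon_{n_q}\le q^{-2}$. A continued fraction with rapidly growing partial quotients gives $\vartheta<1/2$ such that $|q\vartheta-j|\le1/n_q$ for infinitely many reduced $j/q$. Apply (30) with $n=n_q$. ■

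For $h\asymp n^{-1/3}$, Theorem 1 shows that estimation changes the level by $O(n^{-2/3})$. For the corrected test with $h\asymp n^{-1/2}$, it changes the level by $O(n^{-1})$. This gives the following.

**COROLLARY.** *Assume* **E** *and* **K**, *fix $c>0$ and let $h\asymp n^{-1/3}$. The bound $\mathbf P(\widehat W_n\le c)-F_1(c)=O(n^{-2/3})$ is true if $\mu<4$ and false if $\mu>4$. Neither for this test nor for the corrected test with $h\asymp n^{-1/2}$ can the bound $o(n^{-1/2})$ be replaced by a fixed faster rate valid for all designs.*

To conclude, we note the limits of these results. They concern a fixed distribution of $(Y,X)$, and Theorem 3 shows that the constants in the faster rates cannot be uniform over designs. We do not claim that $O(n^{-1})$ is optimal among all tests. Unbounded regressors are not covered, nor are the score statistic and the discrimination model considered by Niemiro (1995).
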